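\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\err}{\mathit{err}}

\title{A Short Proof for the Tuning of Quantum Neural Networks\\ in the QPAC-Learning Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pham Ngoc, Tuckey and Wiklicky train a tunable quantum neural network by amplitude amplification. Their main result is that, under a uniform prior, about $1/(\pi\delta^2)$ measurements per test give confidence $1-\delta$ in the final network. We give a short proof with a slightly better constant. Their calculation with incomplete beta integrals and binomial sums is replaced by a single case distinction on the median of $N+1$ random points. We also show that the prior cannot be dropped unless the algorithm is modified.
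\end{abstract}

\section{Introduction}
A learning algorithm needs a reliable way of deciding when to stop. In probably approximately correct (PAC) learning \cite{Valiant} and in its quantum version, QPAC-learning \cite{BJ}, the final hypothesis should have error below $\epsilon$ with probability above $1-\delta$.

The tuning algorithm of Pham Ngoc, Tuckey and Wiklicky \cite{PTW} takes this decision by majority votes on $N$ measurements, where $N$ is even. Let $p$ be the probability that a measurement in the last vote reports an error, and let $S$ be the number of such reports. The main result of \cite[Section 5]{PTW} is that, for a uniform prior on $p$,
\begin{equation}\label{eq:main}
P(p<1/2 \mid S\le N/2)>1-\frac{1}{\sqrt{\pi N}},
\end{equation}
so that $N>1/(\pi\delta^2)$ gives $P(\err<\epsilon)>1-\delta$ on stopping, with $O(\delta^{-2}\epsilon^{-1/2})$ samples per update.

In this paper we prove (\ref{eq:main}) without evaluating any integral or binomial sum. If $p$ is viewed as one of $N+1$ uniform points, then $S\le N/2$ says that $p$ does not exceed their median, and it is enough to ask on which side of $1/2$ this median lies. This is Lemma \ref{lem:median}, and the guarantee for the unchanged algorithm follows in Theorem \ref{thm:main}. Like the argument of \cite{PTW}, the theorem is Bayesian. We make explicit the range of angles that carries the prior, which \cite{PTW} leaves unspecified. Section \ref{sec:parity}, which the proof does not use, shows that neither the prior nor this range can simply be omitted.

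\section{Related Works}
Tunable neural networks were introduced in \cite{PW}. For a Boolean function $h$ on $\{0,1\}^n$, the network $\mathbf{TNN}(h)$ is a circuit of multi-controlled $\mathbf X$ gates that sends $\ket{x}\ket{y}$ to $\ket{x}\ket{y\oplus h(x)}$.

In QPAC-learning \cite{BJ}, a target concept $c$ and a distribution $D$ are accessed through quantum examples. As in \cite{PTW}, these are prepared by a gate whose inverse is also available:
\[
\mathbf{EX}\ket0=\sum_x\sqrt{D(x)}\ket{x}\ket{c(x)}.
\]
The error of $h$ is $\err=P_{x\sim D}(h(x)\ne c(x))$.

The only result we take from the literature is the amplitude amplification formula \cite[Section 2]{BHMT}. Suppose that $\mathcal A$ is unitary and that measuring $\mathcal A\ket0$ gives an outcome in a set $G$ with probability $\sin^2\theta$. Let $\mathcal X_G$ and $\mathcal X_0$ change the sign of the basis states in $G$ and of $\ket0$ respectively, and put $\mathbf Q=-\mathcal A\mathcal X_0\mathcal A^{-1}\mathcal X_G$. Then measuring $\mathbf Q^m\mathcal A\ket0$ gives an outcome in $G$ with probability
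\begin{equation}\label{eq:amp}
p_m=\sin^2((2m+1)\theta).
\end{equation}
Geometrically growing numbers of iterations for an unknown $\theta$ go back to \cite{BBHT}. Salmon, Strelchuk and Gur \cite{SSG} use amplification with a random $m$ to obtain a nearly optimal learner that needs no prior. Their algorithm is a different one, and its analysis does not address (\ref{eq:main}).

The only earlier proof of (\ref{eq:main}) known to us is that of \cite{PTW}. It expands incomplete beta integrals by repeated integration by parts, reduces the resulting double sum through binomial identities, and quotes an estimate for the central binomial coefficient. Our tools are classical: the representation of a coin of uniform bias by random points is Bayes' billiard table \cite{Bayes}, the independence of ranks and sorted values is standard, and the product in (\ref{eq:wallis}) is a partial product of Wallis' formula. What we add is the split according to the median.

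\section{TNN in the QPAC-Learning Framework}
After $\mathbf{EX}$ and $\mathbf{TNN}(h)$ are applied, the label qubit holds $c(x)\oplus h(x)$, so it reads $1$ with probability $\err$. A rotation controlled by this qubit then sends a second ancilla from $\ket0$ to $(2\ket0+\ket1)/\sqrt5$. Let $\mathcal A$ be the whole circuit and let $G$ consist of the outcomes ending in $11$. Formula (\ref{eq:amp}) applies with
\[
\theta=\arcsin\sqrt{\err/5}\le\arcsin(1/\sqrt5)<\pi/6.
\]
Writing $\theta_\epsilon=\arcsin\sqrt{\epsilon/5}$, we have $\err<\epsilon$ exactly when $\theta<\theta_\epsilon$.

\section{Tuning Algorithm}
Fix $0<\epsilon,\delta<1/2$. Let $N$ be the least even integer greater than $1/(\pi\delta^2)$, and let $m_{\max}$ be the least integer with $(2m_{\max}+1)\theta_\epsilon\ge\pi/4$. These are the parameters of \cite{PTW}. We write
\[
L=2m_{\max}+1,\qquad p=p_{m_{\max}}=\sin^2(L\theta).
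\]
\emph{Test $m$} measures $N$ independent copies of $\mathbf Q^m\mathcal A\ket0$, called \emph{samples}. It \emph{accepts} if at most $N/2$ of the outcomes lie in $G$.

\begin{quote}
\textbf{Algorithm 1} \cite{PTW}. Start from $h=0$. Run the tests $m=0,1,\dots,m_{\max}$ in order. As soon as one rejects, update $h$ from the measured inputs and start again at $m=0$. If all of them accept, stop and output $h$.
\end{quote}

One run through the tests is called a \emph{pass}. The update rule, and with it the number of passes, depends on the class of concepts. As in \cite{PTW}, the guarantee concerns the hypothesis held on stopping and does not assert termination.

\section{Proof and Analysis of the Algorithm}
We begin with the last test on its own.

\begin{lemma}\label{lem:median}
Let $N=2k\ge2$ and $b=2^{-N}\binom Nk$. Let $p$ be uniform on $[0,1]$ and, given $p$, let $S$ be binomial with parameters $N$ and $p$. Then
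\[
P(p\ge1/2\mid S\le k)=\frac{1+(N+1)b}{2(N+2)}<\frac{9}{16\sqrt N}<\frac1{\sqrt{\pi N}}.
\]
\end{lemma}

\begin{proof}
Draw $N+1$ independent uniform points in $[0,1]$. Call the first one $p$ and let $S$ count the points to its left. This pair has the required law. If $\mu$ is the median of all the points, the event $E=\{S\le k\}$ is $\{p\le\mu\}$. Given the sorted values, $p$ is equally likely to be any one of them, so $E$ is independent of $\mu$ and $P(E)=\frac{k+1}{N+1}$. Now split according to the median:
\[
E\cap\{p<\tfrac12\}=\{p\le\mu<\tfrac12\}\ \sqcup\ \{p<\tfrac12\le\mu\}.
\]
The first event has probability $\frac12P(E)$, since $P(\mu<\frac12)=\frac12$ by symmetry. The second says that $p$ falls in the left half and more than $k$ of the other $2k$ points fall in the right half. An even split of these points has probability $b$, so this event has probability $\frac12\cdot\frac{1-b}2$. Therefore
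\[
P(p\ge\tfrac12\mid E)=\frac12-\frac{1-b}{4P(E)}=\frac{1+(N+1)b}{2(N+2)}.
\]
For the estimate, $b=\prod_{j=1}^k\frac{2j-1}{2j}$ gives
\begin{equation}\label{eq:wallis}
(N+1)b^2=\prod_{j=1}^k\Big(1-\frac1{4j^2}\Big)\le\frac34<\Big(\frac78\Big)^2.
\end{equation}
Together with $\sqrt N\le1+N/4$, this yields
\[
\sqrt N\,\big(1+(N+1)b\big)<1+\frac N4+\frac78(N+1)<\frac98(N+2).
\]
Finally, $(16/9)^2>3.16>\pi$.
\end{proof}

This proves (\ref{eq:main}). To speak of the error, a prior on $p$ must be turned into a prior on $\theta$. We do so by inverting $p=\sin^2(L\theta)$ on the range $0\le L\theta\le\pi/2$.

\begin{theorem}\label{thm:main}
Consider a pass of Algorithm 1 in which $L\theta=\arcsin\sqrt p$ and the prior on $p$ is uniform, or more generally has a non-increasing density $f$ on $[0,1]$. Then
\[
P(\err<\epsilon\mid\text{the algorithm stops in this pass})>1-\frac{9}{16\sqrt N}>1-\delta.
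\]
Every pass uses $O(\delta^{-2}\epsilon^{-1/2})$ samples.
\end{theorem}

\begin{proof}
If $\err\ge\epsilon$, then $\pi/4\le L\theta\le\pi/2$, so $p\ge1/2$. Each $p_m$ increases with $p$, so the probability $w(p)$ that all the earlier tests accept is non-increasing. By Bayes' rule, the law of $p$ given that the algorithm stops is the conditional law of Lemma \ref{lem:median} reweighted by $g=fw$. We have $g\ge g(\frac12)$ on $[0,\frac12)$ and $g\le g(\frac12)$ on $[\frac12,1]$, so this reweighting cannot increase the probability of $p\ge1/2$. That probability is thus less than $9/(16\sqrt N)<1/\sqrt{\pi N}<\delta$.

A pass uses at most $(m_{\max}+1)N$ samples. Here $N=O(\delta^{-2})$, and $m_{\max}=O(\epsilon^{-1/2})$ because $\theta_\epsilon\ge\sqrt{\epsilon/5}$.
\end{proof}

The proof of the main result is now complete. We add three remarks.

\paragraph{The prior.} If such a prior is adopted at every pass, conditionally on the history, then averaging over the passes gives the same bound for the final output. General densities $f$ are useful when $L=3$: in that case $p$ cannot exceed $121/125$, and the theorem covers the uniform prior on the attainable values.

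\paragraph{The schedule.} The proof applies to any set of tests whose largest index is $m_{\max}$. The doubling schedule tried experimentally in \cite{PTW} therefore has the same guarantee, with $O(\delta^{-2}\log(1/\epsilon))$ samples per pass.

\paragraph{The cost.} The complexity stated in \cite{PTW} charges one oracle call per sample, and it is the one obtained above. A sample in test $m$ contains $2m+1$ gates $\mathbf{EX}^{\pm1}$. If all of them are charged, a complete pass costs $(m_{\max}+1)^2N=O(\delta^{-2}\epsilon^{-1})$.

\medskip
For the angles outside the range of Theorem \ref{thm:main}, no prior is needed.

\begin{proposition}\label{prop:large}
For every fixed $\theta$ with $L\theta>\pi/2$, the algorithm stops in the current pass with probability less than $9/(16\sqrt N)<\delta$.
\end{proposition}

\begin{proof}
One of $\theta,3\theta,\dots,L\theta$ is within $\theta$ of $\pi/2$, and the corresponding test has $p_m\ge\cos^2\theta\ge4/5$. It accepts only if some $k=N/2$ of its outcomes all lie outside $G$. For $k\ge2$, the union bound and (\ref{eq:wallis}) show that this has probability at most
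\[
\binom{2k}{k}5^{-k}=b\Big(\frac45\Big)^k<\frac{7}{8\sqrt N}\cdot\frac{16}{25}<\frac9{16\sqrt N}.
\]
For $k=1$ the probability is at most $1-(4/5)^2=9/25<9/(16\sqrt2)$.
\end{proof}

Hence the prior of Theorem \ref{thm:main} may be mixed with an arbitrary law on the larger angles, and the probability that the pass outputs a hypothesis with $\err\ge\epsilon$ remains below $\delta$.

\section{Learning a Particular Concept}\label{sec:parity}
The simplest parity function shows why Theorem \ref{thm:main} has its hypotheses. Take $n=1$ and $c(x)=x$. In the first pass $h=0$, so $\err=D(1)$, which can be any number in $[0,1]$.

First, uniformity of $p$ is not enough if the range of angles is left free. Take $\epsilon$ small enough that $L\ge7$, and let $L\theta=\pi-\arcsin\sqrt p$ with $p$ uniform. These angles are attainable, since $\pi/7<\arcsin(1/\sqrt5)$. The minimality of $m_{\max}$ gives $L\theta_\epsilon<2(L-2)\theta_\epsilon<\pi/2\le L\theta$. Thus $\err>\epsilon$ with certainty, even given that the algorithm stops in this pass.

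Second, the guarantee is false for a fixed, worst-case distribution. Let
\[
D(1)=\epsilon=5\sin^2(\pi/12)\approx0.335.
\]
Then $m_{\max}=1$, $p_0<1/10$ and $p_1=1/2$. Test $0$ accepts with probability above $4/5$ by Markov's inequality, and test $1$ accepts with probability above $1/2$ by symmetry. Whatever $N$ is, the algorithm outputs a hypothesis with $\err\ge\epsilon$ with probability above $2/5$. This contradicts the worst-case guarantee for every $\delta\le2/5$.

The cause is the lack of a margin between $p_1$ and the voting threshold. Standard arguments, in the spirit of \cite{BBHT,SSG}, give a worst-case guarantee once a margin is provided.

\begin{proposition}
Modify Algorithm 1 so that $m$ runs through $0,1,2,4,8,\dots$ up to the first value with $(2m+1)\theta_\epsilon\ge\pi/3$, and so that the tests of pass $j$ use $N_j=2\lceil\log_{4/3}(2j^2/\delta)\rceil$ samples. For every $c$, $D$ and update rule, the probability of ever outputting a hypothesis with $\err\ge\epsilon$ is less than $\delta$. Pass $j$ uses $O(\epsilon^{-1/2}\log(j/\delta))$ gates $\mathbf{EX}^{\pm1}$.
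\end{proposition}

\begin{proof}
Condition on the history before pass $j$ and suppose that $\theta\ge\theta_\epsilon$. Some scheduled angle among $\theta,3\theta,5\theta,9\theta,\dots$ reaches $\pi/3$. The first to do so is below $2\pi/3$, because $3\theta<\pi/2$ and each later angle is less than twice its predecessor. For this test $p_m\ge3/4$, so each accepting pattern of outcomes in and outside $G$ has probability at most $(p_m(1-p_m))^{N_j/2}\le(3/16)^{N_j/2}$. There are at most $2^{N_j}$ patterns, so the test accepts with probability at most $(3/4)^{N_j/2}\le\delta/(2j^2)$. The sum over $j$ is less than $\delta$. The cost follows because the scheduled values of $2m+1$ add up to $O(1/\theta_\epsilon)$.
\end{proof}

\section{Conclusion}
The confidence bound of \cite{PTW} comes from two disjoint events, distinguished by the position of a median, whose probabilities can be read off by symmetry. This gives the exact posterior probability for the last test, and then the guarantee for the tuning algorithm with its original parameters. Without a prior, the algorithm must be modified, and the small change of Section \ref{sec:parity} suffices. Bounding the number of updates for a given class of concepts remains a separate question.

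\end{document}
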